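# On the Necessity and Sufficiency of Warm-up in Deep Certified Robust Training with Interval Bound Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified robust training with Interval Bound Propagation (IBP) is almost always run with a warm-up, in which the perturbation radius grows gradually from zero. Existing convergence theory covers two-layer networks at a fixed radius and does not explain this practice. We analyze gradient flow on wide ReLU networks of any depth $L\ge3$, with He initialization and all layers trained. For every dataset without parallel inputs, we give an explicit radius, independent of the width, below which the schedule decides the outcome. Without warm-up, every sufficiently wide network collapses to the zero function with high probability. With warm-up, the same initialization converges to zero certified training error. We also bound how fast the radius may grow. For three layers and a constant learning rate, a linear ramp whose duration is linear in the width succeeds, whereas an abrupt switch fails even after superpolynomially long standard training.

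## 1 Introduction

Certified robust training minimizes a provable upper bound on the worst-case loss under input perturbations. Most successful methods for $\ell_\infty$ perturbations are built on IBP (Mirman et al., 2018; Gowal et al., 2018), which passes an interval for each neuron through the network.

IBP training is fragile. When started at the target radius, it often ends at a classifier that is no better than random guessing. The usual remedy is a **warm-up**, which raises the radius slowly and can take hundreds or thousands of epochs (Zhang et al., 2020; Shi et al., 2021).

Wang et al. (2022) gave the first convergence theorem for IBP training, for two-layer networks at a small fixed radius. They observed the fall to random guessing in experiments, and they left open both the effect of scheduling and the extension to deeper networks.

These two questions are linked. At initialization, each layer of width $m$ widens the intervals by a factor of order $\sqrt m$. We show that this traps fixed-radius training of deep networks, however small the radius is, once $m$ is large. We also show that a schedule avoids the trap. Our contributions are as follows.

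- **Warm-up is necessary.** For every depth $L\ge3$ and every fixed radius, IBP training of a sufficiently wide network reaches the zero function in finite time and stays there.
- **Warm-up is sufficient.** For every depth $L\ge 3$, all schedules below an explicit curve converge to zero certified error. The curve rises to a width-independent radius. To our knowledge, this is the first convergence guarantee for IBP training at arbitrary depth.
- **The speed of the schedule matters.** For three layers we determine the critical length of a linear ramp up to logarithmic factors, measured in distance traveled by the parameters. With a small output initialization, the required length is exponential in the depth.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or parameter tuple, and $\|\cdot\|_2,\|\cdot\|_F$ for the spectral and Frobenius norms. The operations $\sigma(z)=\max(z,0)$, $|W|$, $W^\pm=\sigma(\pm W)$ and $\odot$ are entrywise, as are vector inequalities. Positive constants $c,C$ may change between lines and depend only on $L$. In the results on collapse and in Corollary 1 they may also depend on the dataset, and $o(\cdot)$ refers to $m\to\infty$.

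## 2 Related Work

### 2.1 Certified Robust Training

The closest work is Wang et al. (2022). It treats two layers with a fixed output layer, and shows that a Gram matrix stays near its initial value. Our networks are deeper, and all layers are trained.

Shi et al. (2021) computed the growth of intervals at initialization and identified it as a reason for long warm-ups. Mao et al. (2024) studied how the tightness of IBP depends on width, depth and training. Neither determines whether training converges. Our collapse theorem turns the explanation of Shi et al. into a statement about the whole trajectory. Baader et al. (2020) and Mirman et al. (2021) study which IBP-certified networks exist, rather than which ones training finds.

### 2.2 Convergence of Standard Neural Network Training

Wide networks fit their data near initialization (Du et al., 2019), at a rate governed by a kernel margin (Ji & Telgarsky, 2020). Lyu & Li (2020) showed that a smoothed normalized margin increases once the loss is small. Telgarsky (2022) obtained width-independent margins for two-layer networks by following the flow for a distance of order $\sqrt m$ and then applying this monotonicity. Our proof of Theorem 2 follows that plan, and its last step adapts the argument of Lyu & Li. Here the margin is an interval bound of a deep network, and the objective changes during training.

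### 2.3 Schedules in Empirical Adversarial Training

Gao et al. (2019) analyzed adversarial training at a fixed radius. Ding et al. (2020) and Liu et al. (2020) found that increasing the radius gradually helps in practice. Liu et al. also showed that linear models yield a constant classifier when the radius is large. The collapse proved here occurs at arbitrarily small radii, where zero loss is reachable from the same initialization.

## 3 Preliminaries

### 3.1 Neural Networks

The training set is $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$.

**Assumption 1.** Both labels occur, $0<\|x_i\|\le\sqrt d$, and no two inputs are parallel.

We make this assumption throughout. The norm bound holds for inputs in $[0,1]^d$. The network has depth $L\ge3$ and hidden width $m$:
$$h^0=x,\qquad z^l=W_lh^{l-1},\quad h^l=\sigma(z^l)\quad(1\le l<L),\qquad f(x)=a^\top h^{L-1}.$$
Put $W_L=a^\top$, $\theta=(W_1,\dots,W_L)$ and $\Delta_l=W_l-W_l(0)$. A subscript $i$ indicates the input $x_i$, and $W_{l,k}$ is row $k$ of $W_l$.

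The initial weights are independent centered Gaussians. Their variance is $2/d$ in $W_1$, $2/m$ in the other hidden layers, and $2\alpha^2/m$ in $a$, where $\alpha\in(0,1]$. The choice $\alpha=1$ is He initialization (He et al., 2015).

### 3.2 Certified Robust Training

Starting from $c^0=x$ and $\rho^0=\epsilon\mathbf 1$, IBP computes
$$\underline z^l=W_lc^{l-1}-|W_l|\rho^{l-1},\qquad \overline z^l=W_lc^{l-1}+|W_l|\rho^{l-1}.$$
The box of layer $l$ is $[\underline h^l,\overline h^l]=[\sigma(\underline z^l),\sigma(\overline z^l)]$, with center $c^l$ and half-width $\rho^l$. It contains $h^l$. By induction, $\rho^l$ and $|v-h^l|$, for any $v$ in the box, are at most $\epsilon|W_l|\cdots|W_1|\mathbf 1$. Hence
$$\|\rho^l\|,\ \|v-h^l\|\le\epsilon\sqrt d\prod_{j\le l}\|W_j\|_F.\tag{1}$$

The certified margins and the IBP loss are
$$u_i=y_ia^\top c_i^{L-1}-|a|^\top\rho_i^{L-1},\qquad \mathcal L(\theta,\epsilon)=\sum_i\ell(u_i),\qquad \ell(u)=\log(1+e^{-u}).$$
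Example $i$ is **certified** if $u_i>0$. We also use
$$p_i=-\ell'(u_i),\qquad P=\sum_ip_i,\qquad \mu=\ell^{-1}(\mathcal L)\le\min_iu_i,\qquad \Lambda=\sqrt d\prod_{l=1}^L\|W_l\|_F.$$

### 3.3 Gradient Flow

A **trajectory** is a locally absolutely continuous curve $(\theta(t),\epsilon(t))$, $t\ge0$, with $\epsilon(t)\in[0,1]$ nondecreasing, such that almost everywhere
$$\theta'=-\eta g,\qquad (g,g_\epsilon)\in\partial\mathcal L(\theta,\epsilon).$$
Here $\partial$ is the Clarke subdifferential and $g=(g_1,\dots,g_L)$. The learning rate $\eta(t)\ge0$ is locally integrable, with $\int_0^\infty\eta=\infty$. Trajectories exist for every bounded learning rate and Lipschitz schedule (Aubin & Cellina, 1984). They need not be unique, and our results cover all of them.

The **distance traveled** is $s(t)=\int_0^t\|\theta'\|$. Ordinary gradient flow has $\eta=1$. Normalized gradient flow has $\eta=1/\|g\|$, so that $s(t)=t$. An abrupt change of radius is modeled by setting $\eta=0$ while $\epsilon$ rises.

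A locally Lipschitz function definable in an o-minimal structure obeys the chain rule along absolutely continuous curves, almost everywhere and for every choice of subgradient (Davis et al., 2020). This applies to $\mathcal L$ and gives
$$\mathcal L'=-\|g\|s'+g_\epsilon\epsilon'.\tag{2}$$
All differential inequalities below hold almost everywhere.

### 3.4 Gram Matrix

Let $K^0_{ij}=x_i^\top x_j/d$, and let $K^l_{ij}=\mathbb E[\sigma(\xi_i)\sigma(\xi_j)]$ with $\xi\sim N(0,2K^{l-1})$. Define the kernel margin $\gamma$ by
$$\gamma^2=\min\Big\{\sum_{i,j}q_iq_jy_iy_jK^1_{ij}:\ q\ge0,\ \sum_iq_i=1\Big\}.$$
The functions $w\mapsto\sigma(w^\top x_i)$ have distinct hyperplanes of nondifferentiability, so they are linearly independent. Therefore $1\ge\gamma^2\ge\lambda_{\min}(K^1)/n>0$.

## 4 Convergence Analysis for IBP Training with and without Warm-up

The first theorem says that training fails if the radius grows before the parameters have moved.

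**Theorem 1 (Collapse).** Fix the dataset and $L\ge3$. With probability tending to one as $m\to\infty$, the following holds for every trajectory. Suppose that one of these conditions holds at some time $t_0\ge0$:

- **(a)** $\alpha=1$, $\ s(t_0)\le1/\log m$, and $\epsilon(t_0)\ge\epsilon_0:=(\log m)^{2L}/\sqrt m$.
- **(b)** For some $\beta\in[\alpha,(\log m)^{-2}]$, $\ s(t_0)\le\beta$ and $\epsilon(t_0)\ge\epsilon_0:=(1+\beta\sqrt m)\,m^{-(L-2)/2}\log^2m$.

Then no example is certified at any time $t\ge t_0$. After a finite time, $\theta(t)$ is constant with $a=0$. This point is a local minimum of $\mathcal L(\cdot,\epsilon(t))$, with value $n\log2$.

The second theorem says that a sufficiently slow schedule succeeds. Let $d_0=\min(n,d)$.

**Theorem 2 (Convergence with warm-up).** For every $L\ge3$ there are $c_*,C_*>0$ with the following property. Let $\delta\in(0,1)$ and
$$m\ge C_*\gamma^{-4}\big(d+n^2\log(n/\delta)\big).\tag{3}$$
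Define
$$\epsilon_*=\frac{c_*\gamma^2}{\sqrt{d_0}\;n^{(L-2)/2}},\qquad \varphi(s)=\epsilon_*\Big(\frac s{\sqrt m}\Big)^L+\frac{c_*\gamma^2(1+s)}{n\sqrt d\;m^{(L-2)/2}\log m}.$$
With probability at least $1-\delta$, every trajectory satisfying
$$\epsilon(t)\le\min\{\epsilon_*,\varphi(s(t))\}\quad\text{for all }t\tag{4}$$
has $s(t)\to\infty$ and $\mathcal L\to0$. It certifies all examples at radius $\epsilon(t)$ whenever $s(t)\ge1$.

The radius $\epsilon_*$ does not depend on $m$ or $\delta$, and it is at least $c_*\gamma^2n^{-(L-1)/2}$ in every dimension. Condition (4) permits this full radius once $s\ge\sqrt m$. A schedule can always reach it by holding the radius fixed until $s$ permits the next increase, which happens because $s\to\infty$.

Theorem 2 measures the schedule in distance, which is time for normalized gradient flow. For three layers we also obtain a polynomial time bound at a constant learning rate, with a radius that depends on $n$ only through $\gamma$.

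**Theorem 3 (A linear ramp at a constant learning rate).** Let $L=3$ and $\eta=1$. Assume (3) and $0<\bar\epsilon\le c_*\gamma^2/d$. Set
$$T=\frac{n\gamma^2m}{1024\,d},\qquad \epsilon(t)=\bar\epsilon\,\min\{1,\sigma(t-1)/T\}.$$
With probability at least $1-\delta$, every trajectory certifies all examples at radius $\epsilon(t)$ for all $t\ge1$, and $\mathcal L\to0$.

Together, the theorems show how the outcome depends on the schedule.

**Corollary 1.** Fix the dataset, $L\ge3$, and a target $\bar\epsilon\in(0,\epsilon_*]$. The following hold with probability tending to one.

1. For $\alpha=1$, training at the constant radius $\bar\epsilon$ collapses. Every schedule that reaches $\bar\epsilon$ subject to (4) converges.
2. Suppose that $\alpha\le m^{-1/2}$, or that $L=3$ and $\alpha=1$. Without warm-up, the radius separating convergence from collapse is $m^{-(L-2)/2}$, up to logarithmic factors.
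3. Compare a schedule reaching $\bar\epsilon$ with the ramp $\bar\epsilon\min\{1,s/\tau\}$. Schedules below the ramp converge if $\tau\ge Cm^{(L-2)/2}\log m$. Schedules above it collapse if $\alpha=1$ and $\tau\le\bar\epsilon\sqrt m/(\log m)^{2L+1}$. They also collapse if $L\ge4$, $\alpha\le(\log m)^{-2}$ and $\tau\le\bar\epsilon\,m^{(L-3)/2}/(2\log^2m)$.
4. For $\alpha=1$, standard training with $\eta=1$ for any time up to $\exp(m^{1/3})$, followed by an abrupt switch to $\bar\epsilon$, collapses.

We now state the lemmas behind these results. Their proofs are in Appendix A.

### 4.1 Gradients of the IBP Loss

**Lemma 1.** Under (3), the following hold at initialization with probability at least $1-\delta$.

1. $\|W_1\|_2\le4\sqrt{m/d}$, $\ \|W_l\|_2\le4$ for $1<l<L$, $\ \|W_l\|_F\le2\sqrt m$ for $l<L$, and $\|a\|\le2\alpha$.
2. $|f(x_i)|\le C\sqrt{\log(n/\delta)}$ for all $i$.
3. $\|\sum_iq_iy_ih_i^l\|\ge2^{-l}\gamma\sqrt m\sum_iq_i$ for all $q\ge0$ and $1\le l<L$.

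We work on this event from now on, taking $\delta=1/m$ in asymptotic statements. If $\|\theta-\theta(0)\|\le D$, then $\|z_i^1-z_i^1(0)\|\le D\sqrt d$, and induction gives
$$\|z_i^l\|\le(4+D)^l\sqrt m,\qquad \|z_i^l-z_i^l(0)\|\le lD(4+D)^{l-1}\sqrt m.\tag{5}$$
For $s\le\sqrt m$, each hidden layer has $\|W_l\|_F\le3\sqrt m$. Thus
$$\Lambda\le\bar\Lambda(s):=\sqrt d\,(3\sqrt m)^{L-1}(2+s).$$

The next lemma holds at all parameters, regardless of which neurons are active. For $l<L$, let $Q_l$ be the orthogonal projector onto the span of $c_1^{l-1},\dots,c_n^{l-1}$.

**Lemma 2.** Every $(g,g_\epsilon)\in\partial\mathcal L$ satisfies the following.

1. $-\langle g_l,W_l\rangle=\sum_ip_iu_i$ for every $l$.
2. $g_\epsilon\le P\,|a|^\top|W_{L-1}|\cdots|W_1|\mathbf 1\le P\Lambda$.
3. $-g_L=\sum_ip_iy_iv_i$, where $v_i$ lies in the last hidden box of example $i$.
4. For $l<L$,
$$-\langle g_l,W_lQ_l\rangle\ge\sum_ip_iu_i-P\epsilon\sqrt d\,\|W_lQ_l\|_F\prod_{j\ne l}\|W_j\|_F.$$

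Moreover, every trajectory satisfies
$$\mu'\ge\frac{\|g\|}P\,s'-Z\Lambda\epsilon',\qquad\text{where }Z\le n,\text{ and }Z\le2\text{ if }\mu\ge0.\tag{6}$$

Part 4 lets us get past the factor $\sqrt m$ per layer. A hidden-to-hidden matrix starts with Frobenius norm of order $\sqrt m$, but only its part $W_lQ_l$ acts on the centers. That part has norm $O(\sqrt n+s)$. Scaling it up strengthens the signal while barely widening the intervals.

Put $s_1=\sqrt n$ and $s_2=\sqrt{d_0m/d}$, so that $1\le s_1\le s_2\le\sqrt m$. Let $N_1=4s_2$, $N_l=4s_1$ for $1<l<L$, and $N_L=2$. For a set of layers $J$, let $N_J=(\sum_{l\in J}N_l^2)^{1/2}$.

**Lemma 3.** There is $c_1\in(0,1)$, depending only on $L$, such that the following hold with $s_0=c_1\gamma$.

1. If $s\le s_0$ and $\epsilon\sqrt d\,m^{(L-2)/2}\le c_1\gamma$, then $\|g\|\ge2^{-L}\gamma\sqrt m\,P$.
2. If $s\le\sqrt m$, $\mu>0$ and $L\in J$, then
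$$\frac{\|g\|}P\ge\frac{|J|\,\mu}{s+N_J}-\frac{C\epsilon\bar\Lambda(s)}{\sqrt m}.$$

For three layers, the cost of raising the radius is also bounded by a multiple of the gradient norm. This bound remains useful when both quantities are small.

**Lemma 4.** Let $L=3$, $s\le D_1:=\gamma\sqrt{m/d}/8$ and $\epsilon\le\gamma/(24\sqrt d)$. Then $g_\epsilon\le M\|g\|$, where $M=36\sqrt{dm}/\gamma$. For every $i$,
$$\|g\|\ge\frac{\gamma\sqrt m}4\,p_i\Big(\sum_{k:\ y_ia_k<0,\ \overline z^2_{ik}>0}|a_k|^2\Big)^{1/2}.\tag{7}$$

### 4.2 Growth of the Certified Margin

Integrating (6) with Lemma 3 controls the margin up to distance $\sqrt m$. The activation patterns and Gram matrices may change completely over this distance.

**Lemma 5.** The following hold as long as (4) is satisfied.

1. While $s\le s_0$, Lemma 3(1) applies, and
$$\mu\ge2^{-L}\gamma\sqrt m\,s-Cn\sqrt{\log(n/\delta)}-n\bar\Lambda(1)\epsilon(t).$$
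2. While $s_0\le s\le\sqrt m$, we have $\mu\ge c\gamma^2\sqrt m$.
3. When $s=\sqrt m$, we have $\mu\ge4\epsilon_*\Lambda$.

### 4.3 Instability of the Last Hidden Layer

We now turn to the setting of Theorem 1. Write $R=\epsilon\,m^{(L-2)/2}$. In case (a), set $\beta=1$ and $D=\log^2m$, and let $\nu=\epsilon_0$ if $L=3$ and $\nu=1$ if $L\ge4$. In case (b), set $D=\beta(\log m)^{3/2}=o(1)$. The next two lemmas hold on an event whose probability tends to one.

**Lemma 6.** There is $c_2>0$ with the following property. Suppose that $\|\theta-\theta(0)\|\le D$ and $\epsilon_0\le\epsilon\le1$. In case (a), suppose also that $\max_k\|\Delta_{L-1,k}\|\le c_2\nu$. Then
$$\underline z^{L-1}_{ik}\le-cR,\qquad \overline z^{L-1}_{ik}\ge cR\qquad\text{for all }i,k.\tag{8}$$

Under (8), every neuron of the last hidden layer has lower bound zero after the ReLU. It can then only reduce a certified margin, so the flow shrinks its output weight. The next lemma shows that the row condition of Lemma 6 holds when the radius first reaches $\epsilon_0$.

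**Lemma 7.** In case (a), let $t_0$ be the first time that $\epsilon(t)\ge\epsilon_0$. Then $\max_k(|a_k|+\|\Delta_{L-1,k}\|)=o(\nu)$ at time $t_0$.

### 4.4 Proving the Main Theorems

**Proof of Theorem 1.** We may take $t_0$ to be the first time that $\epsilon(t)\ge\epsilon_0$. The hypotheses of Lemma 6 hold at $t_0$, using Lemma 7 in case (a). Consider the maximal interval starting at $t_0$ on which $s\le D$ and, in case (a), $\max_k\|\Delta_{L-1,k}\|\le c_2\nu$. We show that neither bound is ever attained.

*The output weights decrease.* By (8), in a neighborhood of the current point,
$$u_i=-\sum_k\sigma(-y_ia_k)\,\overline z^{L-1}_{ik}\le0.\tag{9}$$
Thus $p_i\ge1/2$. Since both labels occur, whenever $a_k\ne0$ we have
$$|a_k|'=-\eta\sum_{i:\,y_ia_k<0}p_i\overline z^{L-1}_{ik}\le-c\eta R.\tag{10}$$
Also, $|a_k|'=0$ almost everywhere on $\{a_k=0\}$. Hence every $|a_k|$ is nonincreasing, and $\|a\|\le3\beta$.

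*The rows barely move in case (a).* A subgradient of $\overline z^{L-1}_{ik}$ with respect to $W_{L-1,k}$ lies in the box of layer $L-2$. By (9),
$$\|W_{L-1,k}'\|\le\eta|a_k|\sum_{i:\,y_ia_k<0}p_i\|\overline h_i^{L-2}\|.$$
By (1), $\|\overline h_i^{L-2}\|\le\|h_i^{L-2}\|+CR$. The first term is at most $5\sqrt m$ if $L=3$, and it is at most $R$ by (5) if $L\ge4$. In both cases $\|\overline h_i^{L-2}\|\le CR/\nu$. Comparing with (8) and (10) gives
$$\|W_{L-1,k}'\|\le-(C/\nu)\,|a_k|\,|a_k|'.$$
The row therefore moves by at most $Ca_k(t_0)^2/\nu=o(\nu)$ after $t_0$.

*The total distance is small.* Let $E=\mathcal L-n\log2$. By convexity of $\ell$, (8) and (9),
$$cR\|a\|_1\le\tfrac12\sum_i|u_i|\le E\le\sum_ip_i|u_i|.$$
Lemma 2(1) gives $\|g\|\|a\|\ge E$. Each row of $W_{L-1}$ has norm at most $5$, so Lemma 2(2) gives
$$g_\epsilon\le C\|a\|_1m^{(L-2)/2}\le C_1E/\epsilon.$$
Set $Y=E\epsilon^{-C_1}$. By (2), $Y'\le-Ys'/\|a\|$ while $a\ne0$. Since $R\to\infty$ and $\epsilon\le1$, we have $\|a\|\le\min(3\beta,Y)$. By (1), (5) and (9), $Y(t_0)\le\beta m^C$. If $a=0$, the parameters do not move. The distance traveled after $t_0$ is therefore at most
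$$\int_0^{Y(t_0)}\min(3\beta/y,1)\,dy\le C\beta\log m=o(D).$$

Since $s(t_0)\le\beta=o(D)$, the maximal interval is $[t_0,\infty)$. By (10) and $\int\eta=\infty$, $a$ reaches zero in finite time. All hidden-layer subgradients then vanish. Equation (9) shows that no example is certified after $t_0$, and that $\mathcal L\ge n\log2$ near the final point. ∎

**Proof of Theorem 2.** Lemma 5 gives $\mu>0$ for $s_0\le s\le\sqrt m$. Suppose that $s$ has reached $\sqrt m$. While $\mu>0$, Lemma 2(1) shows that each $\|W_l\|_F$ is nondecreasing and that $\|g_l\|_F\ge P\mu/\|W_l\|_F$. By Cauchy–Schwarz,
$$(\log\Lambda)'\le\Big(\sum_l\|W_l\|_F^{-2}\Big)^{1/2}s'\le\frac{\|g\|}{P\mu}\,s'.$$
With (6), this gives $(\mu/\Lambda)'\ge-2\epsilon'$. The ratio starts at $4\epsilon_*$ or more, and $\epsilon$ increases by at most $\epsilon_*$. Hence $\mu\ge2\epsilon_*\Lambda$ at all later times. In particular, $\mu$ is bounded away from zero once $s\ge s_0$, which proves certification.

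Suppose that $s$ were bounded. Then $\theta$ would stay in a compact set, so $P$ would be bounded away from zero. So would $\|g\|/P$, by Lemma 3(1) while $s\le s_0$ and by $\|g\|/P\ge\mu/\|a\|$ afterwards. This contradicts $\int\eta=\infty$. Therefore $s\to\infty$.

Finally, for $s\ge\sqrt m$, (6) gives $(\log\mu)'\ge s'/(2+s)-\epsilon'/\epsilon_*$. Thus $\mu\to\infty$ and $\mathcal L\to0$. ∎

**Proof of Theorem 3.** Since $p_i=1-e^{-\ell(u_i)}$, we have $\min(\mathcal L,1)/2\le P\le\mathcal L$.

*Before the ramp.* While $t\le1$ and $s\le s_0$, Lemma 3(1) gives $\mathcal L'\le-c\gamma^2m\min(\mathcal L,1)^2$. At this rate, the loss falls to $1/(2n)$ within time $C(\mathcal L(0)+n)/(\gamma^2m)<1$. The distance cannot reach $s_0$ first, because Lemma 5(2) and (3) would then give $\mathcal L\le e^{-\mu}<1/(2n)$. So some $t_1<1$ has $\mathcal L(t_1)\le1/(2n)$ and $s(t_1)\le1$.

*During the ramp.* By (3), $D_1\ge4$, and so $T=nD_1^2/16\ge n$. Consider the maximal subinterval of $[t_1,T+1]$ starting at $t_1$ on which $\mathcal L\le1/n$ and $s\le D_1$. On it, Lemma 4 gives
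$$\mathcal L'\le-\|g\|^2+(M\bar\epsilon/T)\|g\|.\tag{11}$$
Using Lemma 2(1), the bound $u_i\le\log(1/p_i)$ and $P\le1/n$, we get
$$(\|a\|^2)'=2\sum_ip_iu_i\le2P\log(n/P)\le\frac{4\log n}n.\tag{12}$$
Thus $\|a\|^2\le CT(\log n)/n$.

If $\mathcal L\in[1/(2n),1/n]$, then $P\ge1/(4n)$ and $\mu\ge\ell^{-1}(1/n)\ge\frac12\log n$. It follows that $\|g\|\ge P\mu/\|a\|\ge c/\sqrt{nT}$. On the other hand,
$$M\bar\epsilon\le288c_*D_1=1152c_*\sqrt{T/n}.$$
For small $c_*$, (11) therefore gives $\mathcal L'\le0$ in this range. Hence $\mathcal L\le1/(2n)$ throughout the subinterval.

Let $x=s(t)-s(t_1)$. By Cauchy–Schwarz and (11),
$$x^2\le2T\int_{t_1}^t\|g\|^2\le T/n+2M\bar\epsilon x.$$
So $x\le\sqrt{T/n}+2M\bar\epsilon\le D_1/2$, and $s<D_1$. The subinterval is therefore all of $[t_1,T+1]$.

*After the ramp.* The loss is nonincreasing, so it stays below $\log2$ and all examples remain certified. By (12), $\|a\|^2=O(t)$. If the loss had a positive limit, we would have $-\mathcal L'\ge(P\mu/\|a\|)^2=\Omega(1/t)$, which is impossible. ∎

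## 5 Conclusion

We have shown that the radius schedule decides whether IBP training of a wide, deep ReLU network succeeds. At the same target radius and from the same initialization, direct training collapses while warm-up reaches zero certified error.

The results concern continuous-time training of networks without biases, and the collapse proof uses the fact that the output layer is trained. The guaranteed radius is independent of the width, but it can be far below the largest certifiable radius. Two questions remain open for $L\ge4$. The first is whether polynomial time suffices at a constant learning rate, since Theorem 2 bounds only the distance. The second is the exact critical length of a linear ramp. Our bounds differ by about $\sqrt m$ for a small output initialization, and by more for He initialization when $L\ge5$.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

A standard Gaussian $m\times k$ matrix has spectral norm at most $\sqrt m+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$. This and chi-squared concentration give part 1. Conditionally on the hidden layers, $f(x_i)$ is a centered Gaussian with variance at most $C$, which gives part 2.

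Part 3 uses the concentration argument of Daniely et al. (2016). Let $\hat K^l_{ij}=\langle h_i^l,h_j^l\rangle/m$. By homogeneity, it suffices to bound $|\hat K^l_{ij}-K^l_{ij}|$ for inputs of norm $\sqrt d$, where $K^l_{ii}=1$.

Given the previous layer, $\hat K^l_{ij}$ is an average of $m$ independent subexponential variables. If the previous Gram matrix has diagonal entries $A,B$ and off-diagonal entry $F$, their mean is $\sqrt{AB}\,\kappa(F/\sqrt{AB})$, where
$$\kappa(t)=\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big)/\pi.$$
The function $\kappa$ is 1-Lipschitz, so this mean is Lipschitz for $A,B\in[1/2,2]$. Bernstein's inequality, a union bound and induction on $l$ give
$$\max_{i,j,l}|\hat K^l_{ij}-K^l_{ij}|\le C\sqrt{\log(n/\delta)/m}\le2^{-L}\gamma^2.$$

Write $\sigma(\xi)=(\xi+|\xi|)/2$. The cross terms vanish by symmetry, so $K^l\succeq K^{l-1}/2$. For every probability vector $q$, it follows that
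$$\frac1m\Big\|\sum_iq_iy_ih_i^l\Big\|^2\ge(2^{1-l}-2^{-L})\gamma^2\ge2^{-l}\gamma^2.$$
This implies part 3. ∎

### A.2 Proof of Lemma 2

By the chain rules of Clarke (1983), $\partial\mathcal L\subseteq-\sum_ip_i\partial u_i$. Each element of $\partial u_i$ is a convex combination of outputs of backpropagation, with arbitrary choices $\sigma'(0)\in[0,1]$ and $\operatorname{sign}(0)\in[-1,1]$. The four claims are preserved by these combinations, so we consider one example and one set of choices.

Let $b^l$ be the derivative of $u$ with respect to $W_lc^{l-1}$. Let $-S^l$ be its derivative with respect to $|W_l|\rho^{l-1}$. Then $b^L=y$ and $S^L=1$. With $\tilde b=W_{l+1}^\top b^{l+1}$ and $\tilde S=|W_{l+1}|^\top S^{l+1}$, backpropagation reads
$$\lambda^-=\sigma'(\underline z^l)\odot\frac{\tilde S+\tilde b}2,\quad \lambda^+=\sigma'(\overline z^l)\odot\frac{\tilde S-\tilde b}2,\quad b^l=\lambda^--\lambda^+,\quad S^l=\lambda^-+\lambda^+.\tag{13}$$
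Downward induction, using $\sigma'(z)z=\sigma(z)$, gives
$$|b^l|\le S^l\le|W_{l+1}|^\top S^{l+1},\qquad u=(b^l)^\top W_lc^{l-1}-(S^l)^\top|W_l|\rho^{l-1}.\tag{14}$$
The derivatives of $u$ are
$$\nabla_{W_l}u=b^l(c^{l-1})^\top-\operatorname{sign}(W_l)\odot\big(S^l(\rho^{l-1})^\top\big),\qquad \partial_\epsilon u=-(S^1)^\top|W_1|\mathbf 1.\tag{15}$$
Parts 1–3 follow from (14) and (15).

For part 4, note that $Q_lc^{l-1}=c^{l-1}$. The first term of $\nabla_{W_l}u$ therefore has inner product $(b^l)^\top W_lc^{l-1}\ge u$ with $W_lQ_l$. By (1) and (14), the second term has Frobenius norm at most $\|S^l\|\|\rho^{l-1}\|\le\epsilon\sqrt d\prod_{j\ne l}\|W_j\|_F$.

For (6), put $Z=P/(-\ell'(\mu))$. By (2) and part 2,
$$\mu'\ge Z\big(\|g\|s'/P-\Lambda\epsilon'\big).$$
We have $-\ell'=1-e^{-\ell}$, and $x\mapsto1-e^{-x}$ is subadditive, so $Z\ge1$. Since $u_i\ge\mu$, we have $Z\le n$. If $\mu\ge0$, then $\mathcal L\le\log2$ and $Z\le\mathcal L/(1-e^{-\mathcal L})\le2$. ∎

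### A.3 Proof of Lemma 3

For part 1, (1) and (5) show that each $v_i$ in Lemma 2(3) satisfies
$$\|v_i-h_i^{L-1}(0)\|\le Cs\sqrt m+\epsilon\sqrt d\,(3\sqrt m)^{L-1}\le2^{-L}\gamma\sqrt m,$$
provided $c_1$ is small. Lemma 1(3) then gives $\|g_L\|\ge2^{-L}\gamma\sqrt m\,P$.

For part 2, put $Q_L=I$. Let $V_l=W_lQ_l$ for $l\in J$, and $V_l=0$ otherwise. The projector $Q_1$ has rank at most $d_0$, and $Q_l$ has rank at most $n$ for $1<l<L$. Hence $\|V_l\|_F\le N_l+\|\Delta_l\|_F$ and $\|V\|\le N_J+s$. Lemma 2(1) and 2(4) give
$$\frac{\|g\|\|V\|}P\ge|J|\mu-\frac{C\epsilon\bar\Lambda(s)}{\sqrt m}\|V\|.$$
Divide by $\|V\|$, which is nonzero because $\mu>0$. ∎

### A.4 Proof of Lemma 4

For $L=3$ and $l=2$, (13) has $\tilde b=y_ia$ and $\tilde S=|a|$. Dropping the layer index, we obtain $b_{ik}=y_i\operatorname{sign}(a_k)S_{ik}$. Also, $S_{ik}=|a_k|$ if $y_ia_k<0$ and $\overline z^2_{ik}>0$. By (15), and after averaging over the backpropagation choices, row $k$ of $-g_2$ equals
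$$\operatorname{sign}(a_k)\sum_ip_iS_{ik}\,y_iv_{ik},$$
where $v_{ik}$ lies in the first-layer box of example $i$. By (1),
$$\|v_{ik}-h_i^1(0)\|\le s\sqrt d+3\epsilon\sqrt{dm}\le\gamma\sqrt m/4.$$
Let $B_k=\sum_ip_iS_{ik}$. By Lemma 1(3), the row has norm at least $\gamma\sqrt m\,B_k/4$. Thus $\|g\|\ge\gamma\sqrt m\,\|B\|/4$, which implies (7). Finally, (14) and (15) give
$$g_\epsilon\le B^\top|W_2||W_1|\mathbf 1\le9m\sqrt d\,\|B\|\le M\|g\|.\qquad∎$$

### A.5 Proof of Lemma 5

The constants $c,C$ in this proof do not depend on $c_*$ or $C_*$.

*Distances up to $s_0$.* Since $n\sqrt d\le m$, we have
$$n\sqrt d\,m^{(L-2)/2}\varphi(1)\le3c_*\gamma^2.\tag{16}$$
So Lemma 3(1) applies when $c_*$ is small. Because $\ell(u)\ge-u$,
$$\mu(0)\ge-\mathcal L(0)\ge-n\big(1+\max_i|f(x_i)|+\epsilon(0)\bar\Lambda(1)\big).$$
Integrating (6) with $Z\le n$ proves part 1. By (3) and (16), at $s=s_0$ we have $\mu\ge G_0:=2^{-L-1}c_1\gamma^2\sqrt m$.

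*Distances from $s_0$ to $\sqrt m$.* Choose $J=\{L\}$ on $[s_0,s_1)$, $J=\{2,\dots,L\}$ on $[s_1,s_2)$, and $J=[L]$ on $[s_2,\sqrt m]$. Define a continuous function $G$ by
$$G(s_0)=G_0,\qquad \frac{d\log G}{ds}=\frac{|J|}{s+N_J}.$$
On the three intervals, $N_J$ is at most $2$, $4\sqrt Ls_1$ and $4\sqrt Ls_2$, respectively. Integrating over each interval gives
$$G(s)\ge c\gamma^2\sqrt m\,(1+s)(1+s/s_1)^{L-2}(1+s/s_2).$$
Consequently,
$$\frac{\bar\Lambda(s)}{G(s)}\le\frac{Cw(s)}{\gamma^2},\qquad w(s):=\frac{\sqrt d\,m^{(L-2)/2}}{(1+s/s_1)^{L-2}(1+s/s_2)}.\tag{17}$$
While $\mu>0$, Lemma 3(2) and (6) yield
$$\Big(\frac\mu{G(s)}\Big)'\ge-\frac C{\gamma^2}\,w(s)\Big(\epsilon'+\frac{\epsilon s'}{\sqrt m}\Big).\tag{18}$$

Let $w_*=\sqrt{d_0}\,n^{(L-2)/2}$. From the definition of $w$,
$$w(s)\le w_*\Big(\frac{\sqrt m}s\Big)^{L-1},\qquad w(s)\le\frac{\sqrt{nd}\,m^{(L-2)/2}}{1+s},\qquad \Big|\frac{dw}{ds}\Big|\le\frac{Lw(s)}{1+s}.$$
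The first two bounds imply $w(s)\varphi(s)\le c_*\gamma^2(s/\sqrt m+1/\log m)$. Now integrate by parts, using $\epsilon\le\varphi(s)$ and $1/\sqrt m\le2/(1+s)$. Over any time interval on which $s\in[s_0,\sqrt m]$,
$$\int w\Big(\epsilon'+\frac{\epsilon s'}{\sqrt m}\Big)dt\le\sup_{[0,\sqrt m]}w\varphi+(L+2)\int_0^{\sqrt m}\frac{w\varphi}{1+s}\,ds\le Cc_*\gamma^2.$$
For small $c_*$, (18) therefore keeps $\mu/G\ge1/2$, which proves part 2. At $s=\sqrt m$, (17) gives $\mu/\Lambda\ge c\gamma^2/w_*$. This is at least $4\epsilon_*$ for small $c_*$, which proves part 3. ∎

### A.6 Proof of Lemma 6

For a small constant $c_0>0$, the following hold at initialization with probability tending to one.

- **(F1)** For all $i$ and $l<L$, $\|z_i^l\|_\infty\le C\sqrt{\log m}$, and at least $m/3$ coordinates of $z_i^l$ exceed $c_0$.
- **(F2)** For $1<l<L$, each row of $W_l$ has at least $0.45m$ entries above $c_0/\sqrt m$ and at least $0.45m$ entries below $-c_0/\sqrt m$.
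- **(F3)** If $\alpha=1$, then $\|a\|_\infty\le C\sqrt{(\log m)/m}$. Moreover, for each $i$, at least $m/20$ indices satisfy $z^{L-1}_{ik}>c_0$ and $y_ia_k\le-1/\sqrt m$.

Indeed, given the previous layer, the coordinates of $z_i^l$ are independent centered Gaussians. By the concentration in A.1, their variances are bounded above and away from zero. The claims follow from Gaussian tails, Hoeffding's inequality and a union bound.

Call a row of $W_l$, $1<l<L$, *intact* if it has moved by at most $c_0/20$. At most $0.01m$ entries of such a row have changed by more than $c_0/(2\sqrt m)$. It therefore has at least $0.44m$ entries of each sign with magnitude at least $c_0/(2\sqrt m)$. All but $O(D^2)=o(m)$ rows are intact. If $c_2\le c_0/20$, all rows of $W_{L-1}$ are intact.

Fix an example. In layer $l$, write $e^+=\overline h^l-h^l\ge0$ and $e^-=h^l-\underline h^l\ge0$. Then
$$\overline z^{l+1}-z^{l+1}=W_{l+1}^+e^++W_{l+1}^-e^-,\qquad z^{l+1}-\underline z^{l+1}=W_{l+1}^+e^-+W_{l+1}^-e^+.\tag{19}$$
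Say that layer $l$ has *spread* $r$ if at least one of the following holds:

- **(I)** $e_j^+\ge r$ for at least $0.7m$ indices.
- **(II)** $\min(e_j^+,e_j^-)\ge r$ for at least $m/4$ indices.

In (I), these indices meet each of the two sign classes of an intact row in at least $0.14m$ places. In (II), they meet the union of the classes in at least $0.13m$ places. Either way, both quantities in (19) are at least $cr\sqrt m$ at every intact row.

We prove by induction that each layer $l\le L-2$ has spread $c\epsilon m^{(l-1)/2}$.

In layer 1, $\|z^1-z^1(0)\|\le D\sqrt d=o(\sqrt m)$. By (F1), at least $0.3m$ coordinates are at least $c_0/2$. Their rows have $\ell_1$ norm at least $c_0/(2\sqrt d)$. Since $\epsilon\le1$, (II) holds with $r=c\epsilon$.

Now let $2\le l\le L-2$. By the induction hypothesis, $\overline z^l_j-z^l_j$ and $z^l_j-\underline z^l_j$ are at least $r=c\epsilon m^{(l-1)/2}$ for all but $o(m)$ indices.

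- If $r\ge10(4+D)^l$, then (5) shows that at most $m/25$ indices have $|z_j^l|>r/2$. Thus (I) holds with $r/2$. This always applies in case (a), where $r\ge c(\log m)^{2L}$.
- Otherwise we are in case (b), with $D=o(1)$ and $r\le C$. By (F1) and (5), at least $0.3m$ indices have $z_j^l\ge c_0/2$. Thus (II) holds with $\min(r,c_0/2)\ge cr$.

This completes the induction. By (19), both $\overline z^{L-1}_k-z^{L-1}_k$ and $z^{L-1}_k-\underline z^{L-1}_k$ are at least $c_3R$ for every $k$, where $c_3$ does not depend on $c_2$.

It remains to show that $|z_k^{L-1}|\le c_3R/2$. In case (b), (F1) and (5) give $|z_k^{L-1}|\le C\sqrt{\log m}+CD\sqrt m=o(R)$. In case (a) with $L\ge4$, (5) gives $|z_k^{L-1}|\le C\sqrt m(\log m)^{2L-2}=o(R)$. In case (a) with $L=3$,
$$|z_k^2|\le|z_k^2(0)|+\|W_{2,k}(0)\|D\sqrt d+\|\Delta_{2,k}\|\|h^1\|\le o(R)+5c_2R.$$
Choosing $c_2$ small proves (8). ∎

### A.7 Proof of Lemma 7

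Put $X_k=|a_k|+\|\Delta_{L-1,k}\|$. By (F3), $X_k(0)=o(\epsilon_0)$ uniformly in $k$. If $L\ge4$, the claim follows from $s(t_0)\le1/\log m$.

Let $L=3$ and $t<t_0$, so that $\epsilon(t)\le\epsilon_0$ and $s=o(1)$. By (F3) and (5), each example has at least $m/30$ indices with $y_ia_k\le-1/(2\sqrt m)$ and $z^2_{ik}>0$. Applying (7) to the example with the largest $p_i$ gives $s'\ge c\eta P\sqrt m$.

By (F1) and (1),
$$\overline h^2_{ik}\le C\sqrt m\,(\|\Delta_{2,k}\|+\epsilon_0),\qquad \|\overline h_i^1\|\le C\sqrt m.$$
Lemma 2(3) and the formula for the rows of $g_2$ in A.4, where $S_{ik}\le|a_k|$, therefore give
$$X_k'\le C\eta P\sqrt m\,(X_k+\epsilon_0)\le C(X_k+\epsilon_0)\,s'.$$
Hence $X_k(t_0)+\epsilon_0\le(X_k(0)+\epsilon_0)e^{C/\log m}$, and so $X_k(t_0)=o(\epsilon_0)$. ∎

## B Proof of Corollary 1

The convergence claims follow from Theorem 2. In parts 2 and 3, they use the second term of $\varphi$. The collapse claims in parts 1 and 2 follow from Theorem 1 with $t_0=0$, taking $\beta=m^{-1/2}$ in case (b).

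For collapse in part 3, use case (a), or case (b) with $\beta=(\log m)^{-2}$. In the latter case, $\epsilon_0\le2m^{-(L-3)/2}$. In both cases $\epsilon_0<\bar\epsilon$ for large $m$. A schedule above the ramp first reaches $\epsilon_0$ at a distance of at most $\tau\epsilon_0/\bar\epsilon$, which satisfies the hypothesis of Theorem 1.

For part 4, consider the period in which $\epsilon=0$ and $s\le s_0$. Equations (5), (14) and (15) give $\|g\|\le Pm^C$. We also have $P\le ne^{-\mu}$. Lemma 5(1) then gives
$$s'\le m^Ce^{-c\sqrt m\,s}.$$
Integrating yields $s(t)\le C\big(\log m+\log(1+t)\big)/\sqrt m$. For $t\le\exp(m^{1/3})$ and large $m$, this is less than $\min(s_0,1/\log m)$. Theorem 1(a) therefore applies immediately after the switch. ∎
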